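# Balanced and submodular combinatorial filters: classifying minimization over hereditary, union-closed classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a combinatorial filter amounts to covering its compatibility graph by cliques, subject to zipper constraints: merging one pair of states (a *source*) forces the merger of another (a *target*). Zhang and Shell showed that this takes polynomial time when the graph is efficiently coverable and the two states of every target have nested neighborhoods. This paper replaces nestedness by a strictly weaker parity condition, *balance*. It also gives a second class, defined by *submodularity*, in which the constraints may force many extra states. Minimization is polynomial for this class when every component of the graph is chordal or triangle-free.

We then prove a converse. Take any class of graphs with marked sources and targets that is closed under vertex deletion, mark erasure and disjoint union, and leave the observation alphabet unrestricted. If the class has a source, an unbalanced member and a non-submodular member, minimization is NP-hard. Otherwise it is polynomially equivalent to a covering problem with no zipper constraints. For chordal and triangle-free graphs this gives a dichotomy between polynomial time and NP-hardness.

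## I. Introduction

A combinatorial filter is a finite machine that turns a stream of observations into a stream of outputs. Its smallest equivalent measures how much a robot must remember to carry out its task. Finding that equivalent is NP-hard [4], so one would like to know which structure makes the problem easy.

Zhang and Shell [1] separated two causes of difficulty: covering the compatibility graph by cliques, and satisfying the zipper constraints that keep the result deterministic. Their main theorem says that the second cause disappears under a condition called *comparable zip candidates*. Any clique cover can then be repaired without growing, so minimization is efficient whenever clique covering is. This paper strengthens that theorem in three ways.

First, free repair is possible for a strictly larger class, the *balanced* filters (Theorem 12). Among hereditary, union-closed conditions that leave sources unrestricted, nothing weaker than balance avoids NP-hardness (Corollary 18).

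Second, efficiency does not require free repair. A minimizer of a *submodular* filter can exceed a minimum clique cover by any number of states. It can still be found in polynomial time if each component of the compatibility graph is chordal or triangle-free (Theorem 16).

Third, for hereditary, union-closed classes described by the graph and its permitted sources and targets, there is no further tractable case unless P = NP (Theorem 17). One consequence is that minimization is NP-hard even when the compatibility graph is a disjoint union of paths on at most four vertices. In all hardness results the observation alphabet is part of the input.

### A. Earlier work, borrowed ideas, and roadmap

The correspondence between machines and closed covers is due to Paull and Unger [5] and was developed for filters in [3]. McCluskey [6] gave an early class of machines for which clique covering suffices. Tractable classes of filters appear in [7] and are subsumed by [1]. The closest later work is the fixed-parameter algorithm of Zhang and Shell [2]. It retains nested neighborhoods as its criterion for repair and enumerates choices for the other pairs. Our prescriptions and item graphs are variants of its prescriptions and augmented graphs.

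The repair step below is a Kempe exchange. Its models are the even-pair argument of Fonlupt and Uhry [8] and Berge's coloring theorems for balanced hypergraphs [9]. The principle that a non-submodular cost function, combined with unary costs, produces hardness comes from valued constraint satisfaction [11].

Section II fixes definitions and Section III proves hardness. Sections IV and V give the two algorithms. Section VI assembles the classification and discusses special cases.

## II. Preliminaries

### A. Filters and closed covers

**Definition 1 (filter, compatibility).** A *filter* $\mathscr F=(V,v_0,Y,\tau,C,c)$ has a finite state set $V$, an initial state $v_0$ from which all states are reachable, observations $Y$, a partial transition function $\tau$ from $V\times Y$ to $V$, and outputs $c:V\to C$. Two states are *compatible* if every sequence traceable from both, including the empty one, leads them to equal outputs. The *compatibility graph* $G_{\mathscr F}$ joins distinct compatible states.

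A search over pairs of states computes $G_{\mathscr F}$ in polynomial time.

> **Problem: Filter Minimization (FM)**
>
> *Input:* A filter $\mathscr F$.
>
> *Output:* A smallest filter that *simulates* $\mathscr F$, meaning that it traces every sequence $\mathscr F$ traces and gives the same outputs.

Write $\operatorname{opt}(\mathscr F)$ for the number of states of such a minimizer. A *cover* of a graph $G$ is a list of non-empty, possibly overlapping cliques whose union is the vertex set. The least size of a cover is $\theta(G)$. A set of vertices is *covered* if it lies within a single member. As in [1], a family of graphs is *efficiently coverable* if minimum covers of its graphs can be found in polynomial time. Perfect graphs, which include the chordal ones, form such a family [12], as do triangle-free graphs.

**Definition 2 (closed cover).** Let $\tau(K,y)$ be the set of defined $y$-successors of states in $K$. A cover of $G_{\mathscr F}$ is *closed* if $\tau(K,y)$ is covered for every member $K$ and every $y\in Y$.

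**Lemma 3 ([3], [5]).** A closed cover of size $k$ yields a simulating filter with at most $k$ states. A simulating filter with $k$ states yields a closed cover of size at most $k$. Both conversions take polynomial time.

*Proof.* Given a closed cover, use its members as states, each with the common output of its elements. Start at a member containing $v_0$. When $\tau(K,y)\ne\varnothing$, send $K$ under $y$ to a member containing $\tau(K,y)$. By induction, the current member always contains the current state of $\mathscr F$.

Conversely, for each state $q$ of a simulating filter, let $K_q$ consist of the states of $\mathscr F$ reached by sequences that also reach $q$. A search in the product of the two filters finds these sets, and their union is $V$. Two elements of $K_q$ are compatible, because each agrees with $q$ on all of its own extensions. If $\tau(K_q,y)\neq\varnothing$, then $q$ has a $y$-successor $q'$ and $\tau(K_q,y)\subseteq K_{q'}$. So the non-empty sets $K_q$ form a closed cover. ∎

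### B. Sources, targets, and classes of filters

**Definition 4 (zipper constraint).** Suppose the ends of an edge $e$ of $G_{\mathscr F}$ have distinct $y$-successors. These successors are compatible, so they form an edge $f$. We call $e\to f$ a *zipper constraint*, with *source* $e$ and *target* $f$. The sets of constraints, sources and targets are $Z_{\mathscr F}$, $S_{\mathscr F}$ and $T_{\mathscr F}$.

Two facts follow directly for every clique $K$ and observation $y$:

- **(Z1)** Any two distinct elements of $\tau(K,y)$ form a target.
- **(Z2)** If $|\tau(K,y)|\ge3$, then $K$ contains a triangle whose three edges are sources.

**Definition 5 (marked graph, admissible class).** A *marked graph* is a triple $M=(G,S,T)$, where $S$ and $T$ are sets of edges of $G$, called sources and targets. An edge may carry both marks. A class $\mathcal C$ of marked graphs, taken up to isomorphism, is *admissible* if it contains the one-vertex graph and is closed under deleting vertices, erasing individual marks, and disjoint union.

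Put $M_{\mathscr F}=(G_{\mathscr F},S_{\mathscr F},T_{\mathscr F})$, and let $\mathrm{FM}(\mathcal C)$ be FM restricted to filters with $M_{\mathscr F}\in\mathcal C$.

Write $N[v]$ for the neighborhood of $v$, including $v$. Call an edge $uv$ *nested* if one of $N[u]$ and $N[v]$ contains the other. The comparable zip candidates property of [1] says that all targets are nested. It defines an admissible class.

### C. Balance and submodularity

A *conflict* is a pair of distinct non-adjacent vertices.

**Definition 6 (knot, balanced).** A vertex set $U$ of a marked graph is a *knot* if:

1. $U$ is a union of two cliques, and each vertex of $U$ is in conflict with another vertex of $U$;
2. $U$ contains a cycle made of conflicts and targets that uses an odd number of conflicts.

A marked graph is *balanced* if it has no knot.

A *clean split* of $U$ is a partition into two cliques, possibly empty, with no target between them. Equivalently, it is a two-coloring in which conflicts change color and targets preserve it. Propagating colors along a spanning forest produces either a clean split or a cycle as in item 2, and these outcomes exclude each other. This is Harary's criterion for signed graphs [10].

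Two small knots will be useful. One is the induced path $a,b,c,d$ with target $bc$, where the cycle is $b,d,a,c$. The other is the induced four-cycle $a,b,c,d$ with targets $ab$ and $bc$, where the cycle is $a,b,c$.

The second condition concerns a covering problem in which all decisions about marked edges are fixed beforehand.

> **Problem: Prescribed Clique Cover (PCC)**
>
> *Input:* A marked graph $M=(G,S,T)$ and a *prescription* $x\subseteq S\cup T$.
>
> *Output:* A smallest cover *faithful* to $x$: every target in $x$ is covered, and no source outside $x$ is covered.

Let $\varphi_M(x)$ be its size. The singletons together with the targets in $x$ form a faithful cover, so

$$0\le\varphi_M(x)<L_M:=|V(G)|+|T|+1. \tag{1}$$

The function $\varphi_M$ is additive over components. We write $\mathrm{PCC}(\mathcal C)$ for PCC restricted to $M\in\mathcal C$.

**Definition 7 (submodular).** A set function $\varphi$ is *submodular* if

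$$\varphi(x)+\varphi(x+e+f)\le\varphi(x+e)+\varphi(x+f) \tag{2}$$

for all $x$ and all distinct $e,f\notin x$. A marked graph $M$ is *submodular* if $\varphi_N$ is submodular for every $N$ obtained from $M$ by deleting vertices and erasing marks, including $N=M$.

A filter is called balanced or submodular when $M_{\mathscr F}$ is.

Two marked graphs that are not submodular are the three-vertex path and the triangle, each with all edges sources and no targets. In both, with $x=\varnothing$, inequality (2) would read $3+2\le2+2$.

## III. Hardness: When Both Conditions Fail

### A. Realizing constraints by filters

We first extend the realizability construction of [1] so that it also produces specified zipper constraints.

**Lemma 8.** Let $G$ be a graph and $Z$ a set of ordered pairs $e\to f$ of its edges. One can build in polynomial time a filter $\mathscr F$ such that $G_{\mathscr F}$ is $G$ plus three isolated vertices and $Z_{\mathscr F}=Z$. A cover of $G_{\mathscr F}$ is closed exactly when, for every $e\to f$ in $Z$, it covers $f$ if it covers $e$.

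*Proof.* Give every vertex of $G$ output $0$. Add states $v_0,r,r'$ with outputs $1,2,3$. Introduce the following distinct observations, each defined only where stated:

- for each state $v\ne v_0$, one taking $v_0$ to $v$;
- for each conflict $uv$ of $G$, one taking $u$ to $r$ and $v$ to $r'$;
- for each $uv\to u'v'$ in $Z$, one taking $u$ to $u'$ and $v$ to $v'$.

The added states are isolated because their outputs are unique. Each conflict of $G$ is incompatible through its own observation. An observation defined at both ends of an edge of $G$ is of the third kind, and carries that edge to an edge of $G$. Thus all common extensions of an edge give output $0$, and its ends are compatible. This identifies $G_{\mathscr F}$ and $Z_{\mathscr F}$.

Finally, for a clique $K$, the set $\tau(K,y)$ has more than one element exactly when $y$ belongs to some $e\to f$ with $e\subseteq K$. In that case it equals $f$. ∎

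### B. Switches and tolls

Fix an admissible class $\mathcal C$ in which some member has a source and some member is unbalanced. It contains two gadgets.

A *switch* is a single edge marked only as a source. It needs one clique if the edge is covered and two otherwise.

For the other gadget, take a knot $U$ in a member $(G,S,T)$. Then $\theta(G[U])=2$. In a cover of $G[U]$ by two cliques, no vertex lies in both, since such a vertex would have no conflict in $U$. As $U$ has no clean split, no such cover covers all the targets in $U$. Choose an inclusion-minimal set $R$ of these targets that no two-clique cover covers, and call $(G[U],\varnothing,R)$ a *toll*. A toll has cover number two. If all its targets must be covered, it needs exactly three cliques: two can handle all but one target, and the last can be added separately.

Together these gadgets simulate weighted Boolean variables.

**Lemma 9.** With $\mathcal C$ as above, suppose we are given $M=(G,S,T)\in\mathcal C$, a map $\pi:S\cup T\to\{1,\dots,p\}$, and integers $w_1,\dots,w_p$ in unary. For $z\in\{0,1\}^p$, put

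$$x_z=\{e:z_{\pi(e)}=1\},\qquad g(z)=\varphi_M(x_z)+\sum_i w_iz_i.$$

One can compute in polynomial time a filter $\mathscr F$ with $M_{\mathscr F}\in\mathcal C$, and an integer $\kappa$, such that $\operatorname{opt}(\mathscr F)=\kappa+\min g$. Any minimizer of $\mathscr F$ yields, in polynomial time, a $z$ minimizing $g$ and a smallest cover of $G$ faithful to $x_z$.

*Proof.* Let $L=L_M$. For variable $i$, add to $M$ disjoint copies of $a_i=L+\max(-w_i,0)$ switches and $b_i=L+\max(w_i,0)$ tolls. Thus $b_i-a_i=w_i$. Introduce constraints:

- from each switch of $i$ to each target in each toll of $i$;
- from each switch of $i$ to each $f\in T$ with $\pi(f)=i$;
- from each $e\in S$ with $\pi(e)=i$ to each target in each toll of $i$.

Apply Lemma 8. Admissibility gives $M_{\mathscr F}\in\mathcal C$. Set $\kappa=3+2\sum_i(a_i+b_i)$.

Given $z$, cover $G$ optimally and faithfully to $x_z$. If $z_i=0$, use two singletons for each switch of $i$ and two cliques for each toll, at cost $2(a_i+b_i)$. If $z_i=1$, cover all its switches and toll targets, at cost $a_i+3b_i=2(a_i+b_i)+w_i$. Every constraint is satisfied, so $\operatorname{opt}(\mathscr F)\le\kappa+g(z)$ for every $z$.

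Conversely, take a minimum closed cover, and set $z_i=1$ exactly when some switch of $i$ is covered. By the first group of constraints, at least $\kappa+\sum_iw_iz_i$ cliques lie outside $G$. By the second group, every target in $x_z$ is covered.

Suppose a source $e\in S\setminus x_z$ is covered, and let $i=\pi(e)$. Although $z_i=0$, the third group forces three cliques in every toll of $i$. The cover then has size at least $\kappa+\sum_jw_jz_j+L$. By (1) this exceeds $\kappa+g(z)$, contradicting minimality.

So the cliques within $G$ are faithful to $x_z$, and the total size is at least $\kappa+g(z)$. Comparison with the upper bound shows that $z$ minimizes $g$ and that exactly $\varphi_M(x_z)$ cliques lie in $G$. Lemma 3 completes the proof. ∎

By (1), weight $-L_M$ forces a variable to be $1$ in every minimizer of $g$, and weight $L_M$ forces it to be $0$. We call this *pinning* the variable.

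### C. The reduction

**Theorem 10.** If an admissible class $\mathcal C$ has a member with a source, an unbalanced member, and a non-submodular member, then $\mathrm{FM}(\mathcal C)$ is NP-hard.

*Proof.* By admissibility, there is a fixed $N\in\mathcal C$ with $x,e,f$ violating (2) for $\varphi=\varphi_N$. Define

$$\lambda=\varphi(x+e)-\varphi(x),\qquad \mu=\varphi(x+f)-\varphi(x),$$

$$\Delta=\varphi(x)+\varphi(x+e+f)-\varphi(x+e)-\varphi(x+f)\ge1.$$

We reduce from Independent Set. Let $\Gamma$ be a graph on $\{1,\dots,n\}$. Use one variable per vertex and two further variables pinned to $1$ and $0$.

Let $M$ consist of one copy of $N$ for each edge $ij$ of $\Gamma$, where $i<j$. In that copy, assign $e$ to variable $i$ and $f$ to variable $j$. Assign the edges in $x$ to the variable pinned to $1$, and all other marked edges to the variable pinned to $0$. The copy contributes

$$\varphi(x)+\lambda z_i+\mu z_j+\Delta z_iz_j$$

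to $g$. If vertex $i$ has $d_i^+$ larger and $d_i^-$ smaller neighbors, put $w_i=-\Delta-\lambda d_i^+-\mu d_i^-$. Up to a known constant, $g$ is then

$$\Delta\Big(\sum_{ij\in E(\Gamma)}z_iz_j-\sum_{i=1}^n z_i\Big).$$

Switching off one end of an edge whose ends are both on never increases this expression. Its minimum is therefore $-\Delta\,\alpha(\Gamma)$, where $\alpha$ denotes the independence number. All weights are polynomially bounded, so Lemma 9 completes the reduction. ∎

## IV. Repairing Zipper Constraints by Exchange

The repair in [1] only adds vertices to cliques. Here two cliques are also allowed to trade vertices.

**Lemma 11.** Given a marked graph and a cover $K_1,\dots,K_k$, one can find in polynomial time either a knot, or a cover of size $k$ that covers every set all of whose pairs are targets.

*Proof.* Say that a target *crosses* $(i,j)$ if it has one end in $K_i\setminus K_j$ and the other in $K_j\setminus K_i$. While some target crosses some $(i,j)$, do the following.

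1. Let $W=K_i\cup K_j$. Let $I$ be the set of vertices of $W$ having no conflict in $W$, and let $U=W\setminus I$.
2. Look for a clean split $(A,B)$ of $U$. If there is none, return $U$.
3. Replace $K_i$ and $K_j$ by $I\cup A$ and $I\cup B$.

The set $U$ always satisfies item 1 of Definition 6, so a set returned in step 2 is a knot. Step 3 produces two non-empty cliques with union $W$, so the list remains a cover.

To bound the number of rounds, consider

$$\Phi=\sum_{\ell=1}^k\big|\{t\in T:t\subseteq K_\ell\}\big|\le k|T|.$$

A round affects only targets inside $W$. A target inside $I$ lies in both new cliques. Any other target inside $W$ lies in exactly one new clique, since the split is clean. It lay in at most one of the two old cliques, since $K_i\cap K_j\subseteq I$. Hence no target's contribution decreases. The crossing target lay in neither old clique, so $\Phi$ strictly increases. There are thus at most $k|T|$ rounds.

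Suppose the process ends with no crossing target, and let $Q$ be a set all of whose pairs are targets. Choose $i$ maximizing $|K_i\cap Q|$. If there is a $v\in Q\setminus K_i$, choose $K_j$ containing $v$. By maximality, some $u\in K_i\cap Q$ is missing from $K_j$. Then $uv$ crosses $(i,j)$, a contradiction. So $Q\subseteq K_i$. ∎

**Theorem 12.** If $\mathscr F$ is balanced, then $\operatorname{opt}(\mathscr F)=\theta(G_{\mathscr F})$. Any cover of $G_{\mathscr F}$ of size $k$ can be turned in polynomial time into a simulating filter with at most $k$ states. In particular, balanced filters whose graphs belong to an efficiently coverable family can be minimized in polynomial time.

*Proof.* There is no knot, so Lemma 11 returns a cover of size $k$. It is closed by (Z1). Lemma 3 gives the filter, and also the lower bound $\operatorname{opt}(\mathscr F)\ge\theta(G_{\mathscr F})$. ∎

The next lemma shows that Theorem 12 contains the main theorem of [1].

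**Lemma 13.** A marked graph whose targets are all nested is balanced.

*Proof.* Let $U$ satisfy item 1 of Definition 6, and partition it into two cliques. Take a target $uv$ in $U$ with $N[u]\subseteq N[v]$. Some $w\in U$ conflicts with $v$, and hence also with $u$. Both $u$ and $v$ lie in the part not containing $w$. The partition is therefore a clean split. ∎

When $uv$ is the only target, balance says that no induced path of odd length joins $u$ to $v$ in the complement graph. In other words, they form an even pair there. Testing balance is consequently coNP-hard [15]. The algorithm needs no such test: given any filter and a minimum cover, it returns a minimizer or exhibits a knot.

## V. Zipper Constraints That Cost States

When a knot is present, satisfying a constraint may require an extra clique, and one must decide which constraints to trigger. Submodularity makes this decision tractable. We use the theorem that an integer-valued submodular function can be minimized in polynomial time, given an evaluation oracle and a bound on its values [12].

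### A. Choosing the prescription

**Lemma 14.** A submodular filter $\mathscr F$ can be minimized in polynomial time, given an oracle for PCC on $M=M_{\mathscr F}$.

*Proof.* Call a prescription $x$ *consistent* if $e\in x$ implies $f\in x$ for every $e\to f$ in $Z_{\mathscr F}$. We claim that

$$\operatorname{opt}(\mathscr F)=\min\{\varphi_M(x):x\text{ is consistent}\}. \tag{3}$$

Given a closed cover, let $x$ be the set of marked edges it covers. Then $x$ is consistent and the cover is faithful to it.

Conversely, take a cover faithful to a consistent $x$. Since $M$ is submodular, it has no triangle of sources. By (Z2), $|\tau(K,y)|\le2$ for every member $K$. If $f=\tau(K,y)$ has two elements, there is a constraint $e\to f$ with $e\subseteq K$. Faithfulness gives $e\in x$ and consistency gives $f\in x$, so $f$ is covered. The cover is therefore closed, and (3) follows from Lemma 3.

Now minimize

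$$h(x)=\varphi_M(x)+L_M\cdot\big|\{(e\to f)\in Z_{\mathscr F}:e\in x,\ f\notin x\}\big|.$$

The second term is a directed cut function, so $h$ is submodular. The empty prescription is consistent, so by (1) every minimizer of $h$ is consistent. One more oracle call gives a minimum closed cover. ∎

### B. Solving the prescribed problem on chordal graphs

Chordality alone does not make PCC easy, since forbidding edges of a complete graph can leave any graph at all. Submodularity removes this difficulty too.

Fix $M=(G,S,T)$. For a vertex set $U$ and disjoint sets $A\subseteq S$ and $B\subseteq T$ of edges within $U$, define the *item graph* $H(U,A,B)$. Its vertices, called *items*, are the singletons of $U$ and the pairs in $B$. Two distinct items are adjacent when their union is a clique of $G[U]-A$.

Each item is a clique of $G[U]-A$. So a set of items is a clique of the item graph exactly when its union is a clique of $G[U]-A$. It follows that solving PCC for $x$ amounts to finding a minimum cover of $H(V(G),\,S\setminus x,\,T\cap x)$.

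We use two published results. A graph is perfect exactly when it has no induced odd cycle of length at least five (an *odd hole*) and no induced complement of one (an *odd antihole*) [13]. In particular, perfect graphs have $\theta=\alpha$. A graph is chordal exactly when it is the intersection graph of subtrees of a tree [14].

**Lemma 15.** If $M$ is submodular and $G$ is chordal, every item graph $H(U,A,B)$ is perfect.

*Proof.* Otherwise choose an imperfect $H=H(U,A,B)$ with $|U|+|A|+|B|$ minimum, and let $J$ be an odd hole or antihole in $H$. Put $a=\alpha(J)$, and let $\omega\ge2$ be the clique number of $J$. Then $J$ has $a\omega+1$ vertices. Counting vertices gives

$$\theta(J)\ge a+1,\qquad \theta(J-X)\ge a\quad\text{whenever }|X|\le2. \tag{4}$$

By minimality, every pair in $B$ is an item of $J$, and every vertex of $U$ belongs to an item of $J$. We may therefore map each item of $H$ to an item of $J$ containing it. Two distinct items whose images are equal or adjacent are themselves adjacent. Hence $\alpha(H)\le a$.

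For $e\in A\cup B$, let $H_e$ be the item graph obtained by dropping $e$ from $A$ or $B$. Define $H_{ef}$ likewise. Passing from $H$ to $H_e$ adds edges or deletes a vertex, and $H_e$ is perfect by minimality. Thus $\theta(H_e)=\alpha(H_e)\le a$.

Suppose that distinct $e,f$ both lie in $A$ or both lie in $B$. Apply (2) to the marked graph $(G[U],A,B)$, taking $x=B$ in the first case and $x=B\setminus\{e,f\}$ in the second. In either case,

$$\theta(H_{ef})\le\theta(H_e)+\theta(H_f)-\theta(H)\le a-1. \tag{5}$$

If $e,f\in B$, then $H_{ef}$ contains $J-\{e,f\}$ as an induced subgraph, so (4) contradicts (5). Hence $|B|\le1$.

It follows that the items of $J$ are pairwise disjoint. The only possible overlap is a singleton inside the pair in $B$. Those two items would form a nested edge of $J$, and odd holes and antiholes have no nested edges.

If $e,f\in A$, choose one end of each, and delete from $J$ the items containing these ends. At most two items are deleted. The remaining items have the same adjacencies in $H_{ef}$ as in $H$, so (4) again contradicts (5). Hence $|A|\le1$.

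Since the items of $J$ are disjoint and $A\cap B=\varnothing$, they induce in $H(U,\varnothing,B)$ the graph $J$ with at most one edge added. But $H(U,\varnothing,B)$ is chordal. To see this, represent $G[U]$ by subtrees, and represent each item by the intersection of the subtrees of its elements. Pairwise intersecting subtrees have a common point, so two items are adjacent exactly when their subtrees meet.

Thus $J$ becomes chordal after adding at most one edge, which is impossible. A cycle of length at least five with at most one chord contains a chordless cycle of length at least four. The five-vertex antihole is itself a hole. For a larger antihole with at most one edge added, the complement is a cycle or path on at least seven vertices. That complement has an induced matching of two edges, which gives a chordless four-cycle. ∎

**Theorem 16.** Submodular filters for which every component of $G_{\mathscr F}$ is chordal or triangle-free can be minimized in polynomial time.

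*Proof.* By Lemma 14, it suffices to solve PCC on each component. For a chordal component, the item graph is perfect by Lemma 15, so a minimum cover can be found in polynomial time [12].

In a triangle-free component, cliques have at most two vertices, so each target in $x$ must itself be a member of the cover. Remove the vertices of these targets and delete the source edges outside $x$. A maximum matching of what remains, together with the unmatched singletons, completes an optimal cover. ∎

## VI. The Classification and Its Special Cases

The algorithms and the hardness result now combine into the main theorem. Equivalence here means polynomial-time Turing reducibility in both directions.

> **Theorem 17 (classification).** Let $\mathcal C$ be an admissible class.
>
> 1. If no member has a source, or every member is balanced, then $\mathrm{FM}(\mathcal C)$ is equivalent to minimum clique cover on the graphs of $\mathcal C$.
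> 2. If case 1 fails and every member is submodular, then $\mathrm{FM}(\mathcal C)$ is equivalent to $\mathrm{PCC}(\mathcal C)$.
> 3. In all other cases, $\mathrm{FM}(\mathcal C)$ is NP-hard.
>
> If every component of every member is chordal or triangle-free, then $\mathrm{FM}(\mathcal C)$ is solvable in polynomial time in cases 1 and 2.

*Proof.* In case 1 every input filter is balanced, since a filter with no source has no target. Theorem 12 gives one reduction. Lemma 8 with $Z=\varnothing$, followed by Lemma 3, gives the other.

In case 2, Lemma 14 reduces FM to PCC. For the converse, given $M$ and $x$, apply Lemma 9 with two variables. Assign the edges of $x$ to a variable pinned to $1$, and the other marked edges to a variable pinned to $0$.

Case 3 is Theorem 10. The last assertion follows from Theorems 12 and 16. ∎

### A. The earlier results in this light

The theorem of [1] restricts the graph and the targets, and leaves sources free. Among admissible conditions of that form, Theorem 12 is best possible.

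**Corollary 18.** Let $\mathcal C$ be admissible and closed under marking any edge as a source. Unless P = NP, $\mathrm{FM}(\mathcal C)$ is solvable in polynomial time if and only if every member is balanced and the graphs of $\mathcal C$ are efficiently coverable.

*Proof.* If every member is balanced, use case 1 of Theorem 17. Otherwise Lemma 13 gives a target that is not nested, so some member contains an induced three-vertex path. With both its edges marked as sources, this path belongs to $\mathcal C$ and is not submodular. Theorem 10 applies. ∎

Hardness was shown in [1] for the abstract zipped cover problem on chordal graphs. For actual filters, restricted by their graph alone, we obtain the exact boundary.

**Corollary 19.** Let $\mathcal G$ be a graph class closed under induced subgraphs and disjoint union. Minimizing filters with $G_{\mathscr F}\in\mathcal G$ is NP-hard if $\mathcal G$ contains the four-vertex path or the four-cycle, and takes polynomial time otherwise. In particular, it is NP-hard for disjoint unions of paths on at most four vertices.

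*Proof.* Both four-vertex graphs can be marked as knots. If either is present, the proof of Corollary 18 gives NP-hardness for the class of all markings of graphs in $\mathcal G$.

If neither is present, the graphs of $\mathcal G$ are chordal. Every edge is also nested, since a non-nested edge, together with a private neighbor of each end, induces a four-vertex path or a four-cycle. Lemma 13 and Theorem 12 apply, as does the theorem of [1]. ∎

### B. An easily checked condition for submodularity

Call two vertices *twins* if they have the same closed neighborhood.

**Lemma 20.** A marked graph is submodular if each component satisfies one of the following:

1. It has at most one marked edge.
2. It has no sources or has no targets, and all its marked edges run between two disjoint sets $P$ and $Q$, each consisting of mutual twins.

*Proof.* The hypothesis survives vertex deletion and mark erasure, so it suffices to check (2) on one component. For condition 1 there is nothing to check.

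Suppose condition 2 holds and there are no sources. A clique containing one target can be enlarged to contain $P\cup Q$. So $\varphi$ is constant on non-empty prescriptions and is no larger on the empty one. This implies (2).

Suppose instead that there are no targets. Take a cover that leaves a source $uv$ uncovered, with $u\in P$ and $v\in Q$, and shrink it to a partition. Move $P$ into the part containing $u$ and $Q$ into the part containing $v$. The result is a cover, no larger than before, that covers no source. So $\varphi$ is constant on proper subsets of $S$ and is no larger on $S$. This also implies (2). ∎

### C. New instances that can be minimized efficiently

**A balanced family with no nested target.** Let $\Gamma$ be a bipartite graph with minimum degree at least two and maximum degree $d$. Form $G$ on the incidences $(v,e)$ of $\Gamma$, joining two incidences when their vertices differ. For each edge $e=uv$, mark $\{(u,e),(v,e)\}$ as a target. Add one switch with a constraint to every target, and apply Lemma 8.

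No target is nested. Another incidence at $u$ is adjacent to $(v,e)$ but not to $(u,e)$, and symmetrically for $v$. Thus no target meets the repair criterion of [1] or [2].

The filter is nevertheless balanced. Two cliques in different components form a clean split, so a knot would have to lie in $G$. It would contain zero or two incidences at each vertex of $\Gamma$. Its conflicts would then form a matching, as its targets do. A cycle of conflicts and targets must therefore alternate and trace a closed walk in $\Gamma$. Since $\Gamma$ is bipartite, the cycle has an even number of conflicts.

The graph $G$ is complete multipartite with $\theta(G)=d$, so Theorem 12 finds a minimizer with $d+4$ states. On this family, the repair procedure computes König's $d$-edge-coloring of $\Gamma$.

**A submodular family that cannot be repaired.** Take $k\ge1$ switches and $k$ four-vertex paths. Add a constraint from every switch to the middle edge of every path, and apply Lemma 8. Then $\theta(G_{\mathscr F})=3k+3$. Covering any switch forces an extra clique in every path, while covering none forces an extra clique in every switch. Hence $\operatorname{opt}(\mathscr F)=4k+3$, and no size-preserving repair of a minimum cover exists. Lemma 20 and Theorem 16 still apply, and they do so for any set of constraints from the switches to the middle edges.

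## VII. Conclusion

Within admissible classes, zipper constraints can be eliminated in two ways. Under balance they are satisfied for free by exchanges between cliques. Under submodularity their cost can be optimized, leaving a prescribed covering problem. A class that permits sources and has neither property gives an NP-hard minimization problem.

The classification settles polynomial-time solvability for chordal and triangle-free graphs, and for efficiently coverable graphs when sources are unrestricted. It does not determine the complexity of PCC on submodular markings of general perfect graphs. We also give no polynomial-time test for submodularity, and the classification for a fixed observation alphabet is left open.
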